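# Earning and Learning without Experiments: Varying Cost Turns No-Regret Competitors into a Monopolist

Claude

*Autonomous unpublished manuscript*

We study dynamic pricing when the unit cost is random and is observed before the price is set. We call a policy *cost-driven* if it never randomizes, never prices below cost, and in each period posts a price that is strictly increasing in the current cost. We first show that such policies can learn even when an adaptive adversary changes the demand curve in every period. One index policy has regret $\tilde{O}(T^{2/3})$ over $T$ periods on a continuum of prices. On a finite menu, if the cost has a bounded density, its regret is $\tilde{O}(T^{1/3})$, below the $\sqrt T$ barrier of adversarial bandits. Our main theorem is that regret is subadditive under Bertrand competition: when cost-driven sellers face a common cost, the regret of the industry, viewed as one monopolist, is at most the sum of their stand-alone regret bounds. Hence any number of no-regret cost-driven sellers jointly earn the full monopoly profit on every demand curve, although they may run different algorithms and observe only their own sales. The conclusion is stable under small differences in costs and products, uniformly in the number of sellers. With independent costs, the joint profit of the same policies vanishes as the number of sellers grows.

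*Key words:* earning and learning; varying cost; adversarial demand; Bertrand competition; algorithmic collusion

## 1. Introduction

A firm that does not know its demand curve must vary its price in order to learn it, and deliberate variation is expensive. Zhong et al. (2021) observed that a varying cost can supply the variation for free. Different costs call for different prices, and sales recorded at one cost are informative at every other cost. In some cases the firm eventually makes no pricing mistakes at all.

The costs that vary most, however, are seldom specific to one firm. The first two examples below are those of Zhong et al. (2021).

- A supermarket reprices fresh produce as the wholesale price moves. Its rivals buy on the same wholesale market.
- An importer reprices as the exchange rate moves. Its rivals face the same rate.
- A gasoline station reprices as the wholesale fuel price moves. So does the station across the road.

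In these markets demand is not stationary and the firm is not alone. This raises two questions. Can cost variation replace experimentation when demand changes arbitrarily? And what happens to a market whose sellers all learn in this way?

The answer to the first question is yes. With a constant cost, a deterministic policy has linear regret against adversarial demand, and a randomized policy has regret of order at least $\sqrt T$ even with two prices. With a varying cost, we give a deterministic policy that attains the optimal exponent $2/3$ on a continuum of prices and the exponent $1/3$ on a finite menu.

For the second question we consider Bertrand competition, in which the product is homogeneous and the lowest price takes the market. Seller $i$'s data in a period are described by an *apparent demand curve* $d_i(p)$, its expected sales given that it posts $p$. Our key observation is that, if all prices are strictly increasing in a common cost, these curves cover the market demand $Q$:

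$$
d_1(p)+\cdots+d_n(p)\ \ge\ Q(p)\qquad\text{for every price }p. \tag{1}
$$

To see why, let the cost rise and watch the sellers' prices pass $p$. The last seller to reach $p$ is the cheapest at that moment, so it serves the whole market.

Inequality (1) holds after every history and for all algorithms of this kind. Whenever the industry earns less than a monopolist, some seller's own data therefore say that it is forgoing profit. If no seller tolerates this in the long run, the industry earns the monopoly profit. We use the word *collusion* for this outcome only. No communication, punishment or intent is involved.

Section 2 reviews related work. Section 3 gives the model and the policy, and Section 4 states the results. Section 5 works through an example and Section 6 concludes. The longer proofs are in the appendix.

## 2. Literature Review and Contributions

Our work connects single-seller demand learning with learning under competition.

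### 2.1. Dynamic Pricing with Demand Learning

For a constant cost, Kleinberg and Leighton (2003) show that the worst-case regret on a continuum of prices is of order $T^{2/3}$, up to logarithms. Zhong et al. (2021) introduce a varying cost with a finite menu and stationary demand. Their deterministic UCB-Like policy has regret $O((\log T)^2)$ for a continuous cost. Its regret is bounded for a discrete cost when every price is optimal at some cost. The constants depend on the demand curve.

Free exploration from covariates is also known in stationary linear bandits (Bastani et al. 2021), where Raghavan et al. (2018) obtain a Bayesian regret of order $T^{1/3}$. For adversarial rewards and random contexts, the cross-learning algorithms of Balseiro et al. (2019) and Schneider and Zimmert (2023) apply to pricing with a varying cost. They randomize, and they give regret $\tilde O(\sqrt{KT})$ for $K$ prices.

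We borrow several tools. The logarithmic barrier is standard in adversarial bandits (Foster et al. 2016, Wei and Luo 2018). Fast rates from curvature are known under full information (Huang et al. 2017). Our benchmark is a form of the smoothed regret of Krishnamurthy et al. (2020). The idea that payoff shocks can replace mixed strategies goes back to Harsanyi (1973).

### 2.2. Learning under Price Competition

When sellers randomize independently, regret guarantees generally favor competition. Nadav and Piliouras (2010) show that no-regret profits in Bertrand markets vanish as the number of sellers grows. With few sellers, *some* no-regret outcomes have high prices; see also Maiti et al. (2026) and Nisan and Zerah (2026). Mean-based algorithms reach competitive prices (Arunachaleswaran et al. 2024, Bichler et al. 2024), and Hartline et al. (2024) propose low swap regret as evidence of non-collusion.

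Another line shows that particular algorithms can raise prices. Calvano et al. (2020) give simulation evidence for Q-learning. Cooper et al. (2015) and Baek et al. (2026) study least-squares pricing that ignores competitors under linear demand, where the limit depends on the initial data. Hansen et al. (2021) and Douglas et al. (2026) show that identical deterministic bandit algorithms can synchronize and collude.

The closest work is Light and Wang (2026). Under stability conditions on a smooth demand system, they prove that a regression policy with correlated local experiments converges to a conjectural variations equilibrium. Thus it is known that correlated price variation biases demand estimates and can raise prices. We are not aware of an earlier result in which a single-seller regret guarantee *forces* the monopoly outcome.

The last-to-arrive argument behind (1) resembles Roemer's (2010) proof that Kantian equilibria are efficient. Adding individual regret inequalities is the method of Roughgarden (2015). Our treatment of nearly common costs is related to the uniform rank beliefs of global games (Morris and Shin 2003).

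### 2.3. Our Contributions

- First, cost variation replaces randomization against adaptive adversarial demand. On a finite menu it also lowers the regret exponent from $1/2$ to at most $1/3$ (Theorem 1).
- Second, every profile of no-regret cost-driven policies earns the monopoly profit in a Bertrand market with a common cost (Theorem 2 and Corollary 1). This holds for any number of sellers and any demand curve, including discontinuous demand and multimodal profit. We assume neither that the algorithms are alike nor that they converge.
- Third, the result survives small differences in costs and products, with a loss that does not grow with the number of sellers (Theorem 3). It is reversed when costs are independent (Proposition 1).

## 3. Problem Formulation and Pricing Policy

We begin with one seller. In period $t$ it observes a cost $c_t$, posts a price $p_t$, observes sales $Y_t\in[0,1]$, and earns $(p_t-c_t)Y_t$. Let $\mathscr F_t$ contain everything that has happened by the end of period $t$, whether or not the seller has observed it.

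**Assumption 1.** *The cost $c_t$ is independent of $\mathscr F_{t-1}$ and takes values in an open interval $\mathbb C\subseteq(0,\infty)$. Its distribution function $F$ is continuous, and is strictly increasing on $\mathbb C$.*

The interval may be arbitrarily short. A *demand process* is a sequence of random functions $d_t:[0,\infty)\to[0,1]$ that vanish above $1$, are jointly measurable with respect to $\mathscr F_{t-1}$ and the price, and satisfy

$$
\mathbb E[Y_t\mid \mathscr F_{t-1},c_t]=d_t(p_t). \tag{2}
$$

As in Zhong et al. (2021), demand depends on the current cost only through the price, and no shape is imposed on it. Unlike them, we let $d_t$ depend arbitrarily on the past. This is the usual adaptive adversary of bandit theory.

**Definition 1.** *A **schedule** is a strictly increasing function $\varphi:\mathbb C\to[0,\infty)$ with $\varphi(c)\ge c$. A policy is **cost-driven** if $p_t=\varphi_t(c_t)$, where the schedule $\varphi_t$ is a deterministic, jointly measurable function of the seller's past costs and sales.*

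Without continuity of demand, a seller cannot compete with every individual price in a continuum. We therefore compare it with rules that choose among price bands. A *menu* $M$ consists of prices $0\le a_1<\cdots<a_K$ and a width $h\ge0$, with $a_k+h\le a_{k+1}$ and $a_K+h\le1$. A *rule* is a measurable map $\kappa:\mathbb C\to\{0,1,\dots,K\}$ with $a_{\kappa(c)}\ge c$ whenever $\kappa(c)\neq0$. Its profit at cost $c$ under demand $d$ is

$$
r_\kappa(c;d)=\frac1h\int_{a_k}^{a_k+h}(p-c)\,d(p)\,dp\qquad\text{if }\kappa(c)=k\ge1,
$$

and is zero if $\kappa(c)=0$. When $h=0$, an average over a band means the value at $a_k$, which gives the finite menu of Zhong et al. (2021). The regret of a policy is

$$
\mathbf R_M(T)=\sup\ \mathbb E\sum_{t=1}^T\big[r_\kappa(c_t;d_t)-(p_t-c_t)Y_t\big], \tag{3}
$$

where the supremum is over all rules and all demand processes. The *$K$-grid* is the menu with $a_k=(k-1)/K$ and $h=1/K$. We write $\mathbf R_K(T)$ for its regret.

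**Definition 2.** *A policy has **no regret** if $\limsup_{T\to\infty}\mathbf R_K(T)/T\le0$ whenever $K$ is a power of two.*

Both definitions concern a seller operating alone, and neither mentions competitors.

We now construct a policy that satisfies both. Fix a menu and discard every $a_k$ with $F(a_k)=0$, since no rule can use it. If none remains, posting $1+c_t$ has zero regret. Otherwise define

$$
\mathcal W=\Big\{w\in\mathbb R^K:\ w_k=\int (a_k-c)^+g_k(c)\,dF(c),\quad g_k\ge0,\quad \sum_k g_k\le1\Big\}.
$$

Here $w_k$ is the expected margin placed on price $k$ by a seller that chooses it with probability $g_k(c)$. The set $\mathcal W$ is convex and contains a strictly positive vector. It is compact because it is a weak-* continuous image of a weak-* compact set.

---

**Algorithm 1** Barrier-Index Policy

**Initialization:** Given the menu, the distribution $F$ and a number $b\ge2$, set $S_1=0\in\mathbb R^K$.

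**for** $t\ge1$ **do**

1. Let $w_t$ maximize $\langle S_t,w\rangle+b\sum_k\log w_k$ over $\mathcal W$. Set $U_{k,t}=S_{k,t}+b/w_{k,t}$.
2. Let $I_{k,t}$ be the set of $c\in\mathbb C$ with $c<a_K$ for which $k$ is the largest maximizer of $j\mapsto U_{j,t}(a_j-c)$.
3. Observe $c_t$. If $c_t\ge a_K$, post $1+c_t$ and set $S_{t+1}=S_t$. If $c_t\in I_{k,t}$, post
$$p_t=a_k+\frac{h}{w_{k,t}}\int_{I_{k,t}\cap(0,c_t]}(a_k-c)\,dF(c),$$
and obtain $S_{t+1}$ by adding $(a_k-c_t)Y_t/w_{k,t}$ to coordinate $k$ of $S_t$.

**end for**

---

Like the UCB-Like policy, Algorithm 1 adds a bonus to a demand estimate, multiplies by the margin, and takes the best price. The integral in Step 3 is a surcharge of at most $h$ that increases with the cost.

## 4. Regret Analysis

We treat a single seller, then competitors with a common cost, and finally competitors whose costs or products differ.

### 4.1. A Single Seller

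A general point of $\mathcal W$ may require a randomized price. The first lemma says that the point $w_t$ does not. Let $\bar d_{k,t}$ be the average of $d_t$ over band $k$.

**Lemma 1 (Implementation).** *The sets $I_{1,t},\dots,I_{K,t}$ are consecutive intervals, and*
$$w_{k,t}=\int_{I_{k,t}}(a_k-c)\,dF(c),\qquad \mathbb E[S_{k,t+1}-S_{k,t}\mid\mathscr F_{t-1}]=\bar d_{k,t}.$$
*If $h>0$, Algorithm 1 is cost-driven.*

The faster rate needs one more condition.

**Assumption 2.** *$F$ has a density bounded by $\xi$.*

For a menu with at least two prices, put $\Delta=\min_k(a_{k+1}-a_k)$ and $L=2\xi/\Delta$. Under Assumption 2, a small relative change in one index changes the chosen price only on a small set of costs. The policy thus becomes more stable as the indices grow.

To quantify this, let $V(S)=\max_{w\in\mathcal W}\{\langle S,w\rangle+b\sum_k\log w_k\}$. Let $y_t=(a_k-c_t)Y_t$ if $c_t\in I_{k,t}$, and $y_t=0$ if $c_t\ge a_K$.

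**Lemma 2 (Stability).** *The quantity $V(S_{t+1})-V(S_t)-y_t$ is at most $1/b$. Under Assumption 2 it is also at most*
$$2\sqrt{L/b}\ \sum_k\big(\sqrt{S_{k,t+1}}-\sqrt{S_{k,t}}\big).$$

Summing over periods gives the first theorem.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $T$,*
$$\mathbf R_M(T)\le 1+hT+bK\log T+T/b. \tag{4}$$
*If Assumption 2 also holds, then*
$$\mathbf R_M(T)\le 1+hT+bK\log T+2K\sqrt{LT/b}. \tag{5}$$

We record three consequences, for $T\ge2$.

*A continuum of prices.* On the $K$-grid with $K=b=\lceil (T/\log T)^{1/3}\rceil$, inequality (4) gives
$$\mathbf R_K(T)=O\big(T^{2/3}(\log T)^{1/3}\big). \tag{6}$$
The constant is absolute. In particular, it does not depend on how much the cost varies.

*A finite menu.* If $0\le h\le 1/T$ and $b=\max\{2,(LT/\log^2T)^{1/3}\}$, inequality (5) gives
$$\mathbf R_M(T)\le 2+2K\log T+3K(LT\log T)^{1/3}. \tag{7}$$
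With a constant cost and two prices above it, the problem is a two-armed adversarial bandit, and regret of order $\sqrt T$ is unavoidable (Auer et al. 2002).

*An unknown horizon.* Restart the algorithm on successive epochs of length $2^j$, $j\ge1$, using the grid with $K_j=b_j=2^{\lceil j/3\rceil}$. If $K$ divides $K_j$, a rule on the $K$-grid is an equal mixture of rules on the $K_j$-grid. Hence (4) gives $\mathbf R_K(T)=O(K^3+T^{2/3}\log T)$ for every power of two $K$. So no-regret cost-driven policies exist for every $F$ in Assumption 1.

**Remark 1.** Bound (4) does not require exact knowledge of $F$. Suppose that the conditional law of $c_t$ has a density in $[1-\alpha,1+\alpha]$ with respect to the distribution used by the algorithm. The expected increments in Lemma 1 and the rule's profit then change by at most these factors, so (4) increases by at most $2\alpha T$.

### 4.2. Competing Sellers with a Common Cost

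Now $n$ sellers observe the same cost $c_t$ and post prices $p_{i,t}=\varphi_{i,t}(c_t)$. The market price is $P_t=\min_i p_{i,t}$, and market demand is an arbitrary demand process $Q_t$. Seller $i$'s sales $Y_{i,t}\in[0,1]$ satisfy

$$\mathbb E[Y_{i,t}\mid\mathscr F_{t-1},c_t]=s_i(p_{1,t},\dots,p_{n,t})\,Q_t(P_t).$$

The shares $s_i$ are measurable, are nonnegative, sum to one, and vanish for sellers that do not have the lowest price. Ties may be resolved in any such way. Each seller observes only the costs and its own sales.

If $p=\varphi_{i,t}(\theta)$ for some $\theta\in\mathbb C$, then $\theta$ is unique, and we define the apparent demand

$$d_{i,t}(p)=s_i\big(\varphi_{1,t}(\theta),\dots,\varphi_{n,t}(\theta)\big)\,Q_t(p).$$

If $p$ is outside the range of $\varphi_{i,t}$, we set $d_{i,t}(p)=Q_t(p)$. The seller cannot post such a price in period $t$, so its data cannot contradict this choice.

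**Lemma 3 (Covering).** *For each $i$, the sequence $(d_{i,t})$ is a demand process for seller $i$ in the sense of (2). Moreover, $\sum_i d_{i,t}(p)\ge Q_t(p)$ for all $t$ and $p$.*

*Proof.* All schedules and $Q_t$ are determined by $\mathscr F_{t-1}$. The only candidate for $\theta$ is the supremum of the rational $c\in\mathbb C$ with $\varphi_{i,t}(c)\le p$. Hence $d_{i,t}$ is jointly measurable. It takes values in $[0,1]$ and vanishes above $1$. Since $s_i>0$ only when $p_{i,t}=P_t$, we have $\mathbb E[Y_{i,t}\mid\mathscr F_{t-1},c_t]=d_{i,t}(p_{i,t})$.

Fix $p$. If $p$ is outside some seller's range, that seller alone contributes $Q_t(p)$. Otherwise let $\theta_i=\varphi_{i,t}^{-1}(p)$, $\theta^*=\max_i\theta_i$ and $A=\{i:\theta_i=\theta^*\}$. At cost $\theta^*$, the sellers in $A$ post $p$ and all other sellers post strictly more. The shares of the sellers in $A$ at that cost therefore sum to one, and $\sum_{i\in A}d_{i,t}(p)=Q_t(p)$. ∎

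Let $\mathbf R^i_M(T)$ be the stand-alone regret (3) of seller $i$'s policy.

**Theorem 2 (Subadditivity of regret).** *Let $n$ sellers use arbitrary cost-driven policies. For every market demand process, menu $M$, rule $\kappa$ and horizon $T$,*

$$\mathbb E\sum_{t=1}^T\big[r_\kappa(c_t;Q_t)-(P_t-c_t)Q_t(P_t)\big]\ \le\ \sum_{i=1}^n\mathbf R_M^i(T).$$

*Proof.* By the first part of Lemma 3, definition (3) applies to each seller:

$$\mathbb E\sum_t(p_{i,t}-c_t)Y_{i,t}\ \ge\ \mathbb E\sum_t r_\kappa(c_t;d_{i,t})-\mathbf R^i_M(T).$$

Sum over $i$. The left side becomes $\mathbb E\sum_t(P_t-c_t)Q_t(P_t)$. The map $d\mapsto r_\kappa(c;d)$ is linear, and it is nondecreasing because a rule never prices below cost. The second part of Lemma 3 therefore gives $\sum_i r_\kappa(c_t;d_{i,t})\ge r_\kappa(c_t;Q_t)$. ∎

Consider now a stationary market, $Q_t(p)=Q(p)=\mathbb P(v\ge p)$, where the valuation $v\in[0,1]$ has any distribution. A monopolist who knows $Q$ earns

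$$\pi(c)=\max_{p\ge c}(p-c)Q(p)\quad\text{at cost }c,\qquad \Pi=\mathbb E[\pi(c_t)]\quad\text{on average}.$$

The maximum is attained because $Q$ is upper semicontinuous and vanishes above $1$. The industry's shortfall from monopoly is

$$\mathbf D(T)=\mathbb E\sum_{t=1}^T\big[\pi(c_t)-(P_t-c_t)Q(P_t)\big].$$

Every summand is nonnegative.

**Corollary 1 (Monopoly outcome).** *For any cost-driven policies, any $Q$ and any $K$,*
$$\mathbf D(T)\le \frac{2T}{K}+\sum_{i=1}^n\mathbf R_K^i(T). \tag{8}$$
*In particular:*

*(a) If every policy has no regret, then $\mathbf D(T)/T\to0$, uniformly in $Q$.*

*(b) If, in addition, the monopoly price $p^*(c)$ is unique for $F$-almost every $c$, then for each $\zeta>0$ the expected fraction of periods with $|P_t-p^*(c_t)|\ge\zeta$ tends to zero.*

*(c) If every seller uses Algorithm 1 as in (6), then $\mathbf D(T)=O\big(nT^{2/3}(\log T)^{1/3}\big)$, uniformly in $Q$ and $F$.*

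The exponent in (c) cannot be improved, even by a cartel that pools its data and sets prices centrally. Kleinberg and Leighton (2003) prove that, at zero cost, every randomized policy has regret $\Omega(T^{2/3})$ for some distribution of i.i.d. valuations in $[0,1]$. If $\mathbb C=(0,1/T)$, a cartel's policy is a randomized zero-cost policy, and removing the cost changes both its profit and the benchmark by at most one. Thus, for fixed $n$, the competitors reach the monopoly profit as fast as an explicit cartel does in the worst case, up to a logarithm.

On a finite menu with a surcharge of width $0<h\le1/T$, Theorem 2 and (7) bound the industry's regret by $\tilde O(nT^{1/3})$.

**Remark 2 (Which regret vanishes).** These results do not conflict with Nadav and Piliouras (2010). Their regret compares a seller's profit with deviations that hold rivals' prices fixed. A stand-alone guarantee controls that quantity when the seller's price variation is independent of its rivals' prices. With a common cost, it controls regret against the apparent demand instead. That demand depends on the past and need not be monotone, which is why (3) allows both features. The outcome is not a Nash equilibrium, since a seller could gain by undercutting.

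**Remark 3 (Scope).** The proof of Theorem 2 also covers three other settings.

- *Dependent costs.* The proof uses no property of the cost process. It applies to serially dependent costs when (3) is defined for that process.
- *Limited comparison.* Suppose that each customer segment compares only some nonempty subset of the sellers. Apply Lemma 3 within each segment and add. The industry earns at least the profit of any rule applied to the whole market, less $\sum_i\mathbf R^i_M(T)$.
- *Shared random numbers.* Let the cost be constant. Suppose that each seller runs a bandit algorithm that outputs an atomless price distribution, and posts its $u_t$-quantile for a common, fresh uniform variable $u_t$. These quantiles are strictly increasing in $u_t$, so the proof applies with $u_t$ in place of $c_t$. This includes Exp3 (Auer et al. 2002) run over price bands.

### 4.3. Different Costs and Products

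#### 4.3.1. Nearly Common Costs and Nearly Identical Products

Let seller $i$ observe only its own cost $c_{i,t}=G(z_t+\eta_{i,t})$, where $G:\mathbb R\to\mathbb C$ is an increasing homeomorphism. One customer arrives in each period, with valuations $v_t=(v_{1,t},\dots,v_{n,t})\in[0,1]^n$. She buys from a seller that maximizes $v_{i,t}-p_{i,t}$, provided that the maximum is nonnegative. Ties follow any fixed rule. The three objects $z_t$, $\eta_t$ and $v_t$ are independent of each other and of the past, and their laws do not change over time.

**Assumption 3.** *The common shock $z_t$ has a positive continuous density $f$. The coordinates of $\eta_t$ have the same marginal law and lie in $[-\varepsilon,\varepsilon]$. For some $\rho\in(0,1]$,*
$$f(y)\ge\rho f(x)\qquad\text{whenever } x\le y\le x+4\varepsilon\ \text{ and }\ G(y-\varepsilon)\le1.$$

For a lognormal common factor, $G=\exp$ and $z_t\sim N(\mu,\sigma^2)$. One may then take $\rho=\exp\{-4\varepsilon(\varepsilon+|\mu|)/\sigma^2\}$, which tends to one as $\varepsilon\to0$.

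All sellers have the same marginal cost distribution $F$, and it satisfies Assumption 1. Define $\Pi$ from $F$ and $Q(p)=\mathbb P(\max_iv_{i,t}\ge p)$. It is the profit of a monopolist who sells all varieties at one price. We measure differentiation by $\delta=\mathbb E[\max_iv_{i,t}-\min_iv_{i,t}]$.

**Theorem 3.** *Under Assumption 3, the expected total profit $Z(T)$ of any $n$ cost-driven sellers satisfies, for every $K$,*
$$Z(T)\ \ge\ \rho\,T\Big(\Pi-\frac2K-K\delta\Big)-\sum_{i=1}^n\mathbf R_K^i(T).$$
*If all the policies have no regret, then $\liminf_{T\to\infty} Z(T)/T\ge\rho\,(\Pi-3\sqrt\delta)$.*

For given $\rho$ and $\delta$, the long-run guarantee does not deteriorate as sellers are added.

#### 4.3.2. Independent Costs

Return to a homogeneous product with stationary demand $Q$. Let the sellers' costs now be independent draws from $F$, and put $\underline c=\inf\mathbb C$. The following contrast adapts the undercutting argument of Nadav and Piliouras (2010).

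**Proposition 1.** *If $nF(\underline c+1/K)\ge2K$, the expected total profit of any $n$ cost-driven sellers satisfies*
$$Z(T)\le \frac{8T}{K}+\sum_{i=1}^n\mathbf R_K^i(T).$$

The long-run joint profit of no-regret sellers therefore tends to zero as $n$ grows. It is $O(n^{-1/2})$ per period if $F$ has a density bounded away from zero near $\underline c$. Corollary 1 and Proposition 1 concern the same policies, the same demand and the same cost distribution for each seller. Only the dependence between the costs differs.

## 5. An Illustrative Example

Let $Q(p)=1-p$ on $[0,1]$, and let the common cost be uniform on $(0,1)$. Competitive pricing, $p=c$, gives zero profit and consumer surplus $1/6$ per period. By Corollary 1, no-regret cost-driven sellers instead approach the market price $(1+c)/2$. Their joint profit is $1/12$ and consumer surplus is $1/24$, whatever the number of sellers.

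To see why competition is unstable, take two nearly competitive schedules, $\varphi_1(c)=c+m$ and $\varphi_2(c)=(1+2m)c$, with $m$ small. Each seller earns $O(m)$. The schedules cross at $c=1/2$, so seller 1 serves the whole market whenever it posts a price above $1/2+m$. According to its data, the schedule $(1+c)/2$ would earn $1/12-O(m)$, and so it cannot stay where it is.

If seller 1 adopts that schedule, it loses almost all its sales. But seller 2 is then the cheaper seller at nearly every cost and sees nearly the whole demand curve. Seller 1 may later undercut again. Theorem 2 shows that no sequence of such moves can keep joint profit low while both regrets remain small.

Strict monotonicity matters in Lemma 3. Suppose that seller 2 posts $3/4$ exactly when $c<1/2$. Suppose that seller 1 posts $3/4$ exactly when $1/2-\alpha\le c<1/2$, and less at lower costs. With equal sharing of ties, their average sales given the price $3/4$ add up to only $(1/2+\alpha)Q(3/4)$.

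## 6. Concluding Remarks

A varying cost lets a single seller learn arbitrary, changing demand without randomizing. When the cost is shared, the same ability leads competing sellers to the monopoly outcome. Low regret computed from a seller's own records is therefore not evidence of competition, unless the price variation in those records is independent of rivals' prices.

Three questions remain open. First, Theorem 2 does not cover step schedules, which arise with rigid price ticks. Second, Theorem 3 is informative only when products are close substitutes. Third, Algorithm 1 uses the cost distribution, and we have not shown that the rate (7) is attainable when that distribution is unknown.

## Appendix A. Proofs for a Single Seller

**Proof of Lemma 1.** We suppress $t$ in $w_t$, $U_t$ and $I_{k,t}$. The maximizer $w$ in Step 1 is unique, strictly positive and continuous in $S_t$. The gradient of the objective at $w$ is $U$, which is strictly positive. Hence $w$ maximizes $\langle U,\cdot\rangle$ over $\mathcal W$, and the maximum equals

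$$\Phi(U)=\int\max_k U_k(a_k-c)^+\,dF(c).$$

The lines $c\mapsto U_k(a_k-c)$ have distinct roots, so any two meet at most once. Since $F$ has no atoms, every maximizing $g$ satisfies $g_k=\mathbb I(I_k)$ almost everywhere on $\{c<a_K\}$. This proves the formula for $w_k$. In particular, each $I_k$ is nonempty.

For $c<a_K$ the highest line is positive, so $c<a_k$ on $I_k$. For $j<k$, the ratio $(a_j-c)/(a_k-c)$ is strictly decreasing on $c<a_k$. The selected index is therefore nondecreasing in $c$, and the $I_k$ are consecutive intervals. They are open on the right because ties go to the larger index.

Let $h>0$. Since $F$ is strictly increasing on $\mathbb C$, the price in Step 3 is strictly increasing on $I_k$, lies in $[a_k,a_k+h)$, and exceeds $c$. For $c\ge a_K$ the price is $1+c>1$. Thus the policy is cost-driven.

Finally, $\mathbb I(I_k)(a_k-c)\,dF(c)/w_k$ is an atomless probability measure. The price is $a_k$ plus $h$ times its distribution function, so under this measure the price is uniform on band $k$. By (2),

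$$\mathbb E[S_{k,t+1}-S_{k,t}\mid\mathscr F_{t-1}]=\frac1{w_k}\int_{I_k}(a_k-c)\,d_t(\varphi_t(c))\,dF(c)=\bar d_{k,t},$$

where $\varphi_t(c)$ is the price posted at cost $c$. The same identity is immediate when $h=0$. ∎

**Proof of Lemma 2.** There is nothing to prove if $y_t=0$. Otherwise let $c_t\in I_k$, and write $y=y_t\in(0,1]$, $x=y/w_{k,t}$ and $U=U_t$. Then $S_{t+1}=S_t+xe_k$, where $e_k$ is the $k$th unit vector. For a strictly positive $w\in\mathcal W$, put $q_j=w_j/w_{j,t}$. Direct substitution gives

$$\langle S_{t+1},w\rangle+b\sum_j\log w_j-V(S_t)=\langle U,w-w_t\rangle+xw_k-b\sum_j(q_j-1-\log q_j). \tag{9}$$

The first term on the right is nonpositive, and every term of the last sum is nonnegative. Also $xw_k=yq_k$. Therefore

$$V(S_{t+1})-V(S_t)\le\sup_{q>0}\{yq-b(q-1-\log q)\}=-b\log(1-y/b)\le y+\frac{y^2}b, \tag{10}$$

where we used $y/b\le1/2$. This proves the first bound.

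For the second bound, drop the last sum in (9). Since $\langle U,w_t\rangle=\Phi(U)$,

$$V(S_{t+1})-V(S_t)\le\Phi(U+xe_k)-\Phi(U).$$

Let $I_k'\supseteq I_k$ be the interval on which $k$ is selected under $U+xe_k$. The integrand of $\Phi$ increases by $x(a_k-c)$ on $I_k$, by at most $x$ on $I_k'\setminus I_k$, and by zero elsewhere. The first part integrates to $y$.

Take two points $c,c'$ of $I_k'\setminus I_k$ on the same side of $I_k$, with $c$ nearer to $I_k$. Let $j$ be the index selected at $c$ under $U$. Both points are below $a_j$ and $a_k$. For $\ell(u)=\log\frac{a_j-u}{a_k-u}$, the two selections give

$$\ell(c)\ge\log\frac{U_k}{U_j},\qquad \ell(c')\le\log\frac{U_k+x}{U_j}.$$

We have $j>k$ on the right of $I_k$ and $j<k$ on the left. In either case $\ell$ increases as one moves from $c$ to $c'$, at the rate

$$|\ell'(u)|=\frac{|a_j-a_k|}{(a_j-u)(a_k-u)}\ge\Delta.$$

Hence $|c'-c|\le x/(\Delta U_k)$. Counting both sides, $I'_k\setminus I_k$ has probability at most $Lx/U_k$. Moreover, $U_k=S_{k,t}+b/w_{k,t}\ge S_{k,t+1}$. Thus

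$$V(S_{t+1})-V(S_t)-y\le Lx^2/S_{k,t+1}.$$

By (10), the left side is also at most $1/b$. It is therefore at most the geometric mean of the two bounds, which is

$$\sqrt{L/b}\,\frac{x}{\sqrt{S_{k,t+1}}}\le2\sqrt{L/b}\,\big(\sqrt{S_{k,t+1}}-\sqrt{S_{k,t}}\big).\qquad∎$$

**Proof of Theorem 1.** Fix a demand process and a rule $\kappa$. Define $w^*\in\mathcal W$ by $w_k^*=\int_{\{\kappa=k\}}(a_k-c)\,dF(c)$. By Lemma 1,

$$X:=\mathbb E\langle S_{T+1},w^*\rangle=\mathbb E\sum_{t=1}^T\sum_kw_k^*\,\bar d_{k,t}\le T.$$

Since $c_t$ is independent of $d_t$, the rule's expected profit is at most $X+hT$. The policy's expected profit is at least $\mathbb E\sum_ty_t$.

Evaluating the objective at $(1-1/T)w^*+w_1/T$, where $w_1$ is the first-period maximizer, gives

$$V(S_{T+1})\ge(1-1/T)\langle S_{T+1},w^*\rangle+V(0)-bK\log T.$$

It follows that

$$X-\mathbb E\sum_ty_t\le1+bK\log T+\mathbb E\sum_t\big[V(S_{t+1})-V(S_t)-y_t\big].$$

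By Lemma 2, the last term is at most $T/b$, which proves (4). Under Assumption 2 it is also at most $2\sqrt{L/b}\sum_k\mathbb E\sqrt{S_{k,T+1}}$. Lemma 1 gives $\mathbb E S_{k,T+1}\le T$, so Jensen's inequality proves (5). ∎

## Appendix B. Proofs for Competing Sellers

**Proof of Corollary 1.** On the $K$-grid, let $\kappa(c)$ maximize $(a_k-c)Q(a_k+1/K)$ over the $k$ with $a_k\ge c$. Set $\kappa(c)=0$ if there is no such $k$. Let $m(c)$ be the maximum, with $m(c)=0$ in the latter case. We claim that

$$r_\kappa(c;Q)\ge m(c)\ge\pi(c)-2/K. \tag{11}$$

The first inequality holds because $Q$ is nonincreasing. The second is immediate if $\pi(c)\le2/K$. Otherwise a monopoly price $p^*$ satisfies $c+2/K<p^*\le1$. The highest band with $a_k+1/K\le p^*$ then has $a_k>p^*-2/K>c$, so $m(c)\ge(p^*-c-2/K)Q(p^*)\ge\pi(c)-2/K$.

Theorem 2 and (11) give (8). For (a), let $T\to\infty$ and then let $K\to\infty$ through powers of two. Part (c) follows from (6).

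For (b), define
$$\gamma(c)=\pi(c)-\sup\{(p-c)Q(p):p\ge c,\ |p-p^*(c)|\ge\zeta\}.$$
Upper semicontinuity and uniqueness give $\gamma(c)>0$ almost everywhere. For any $\alpha>0$, Markov's inequality bounds the expected fraction in (b) by $\mathbb P(\gamma(c_1)<\alpha)+\mathbf D(T)/(\alpha T)$. Let $T\to\infty$ and then $\alpha\to0$. ∎

**Proof of Theorem 3.** Condition on $\mathscr F_{t-1}$ and suppress $t$. Let $\tilde f(\theta)=\mathbb E_\eta f(\theta-\eta_i)$ be the density of $z+\eta_i$. It is positive, finite and the same for all $i$. Let $\sigma_i(v;z,\eta)$ be the probability that seller $i$ makes the sale when each seller $j$ posts $\varphi_j(G(z+\eta_j))$.

*Step 1: apparent demand.* For $p\in[0,1]$ of the form $p=\varphi_i(G(\theta))$, define

$$d_i(p\mid v)=\frac{\mathbb E_\eta\big[f(\theta-\eta_i)\,\sigma_i(v;\theta-\eta_i,\eta)\big]}{\tilde f(\theta)}.$$

For all other $p\in[0,1]$, put $d_i(p\mid v)=1$. Let $d_i(p)=\mathbb E_v\,d_i(p\mid v)$ on $[0,1]$, and let $d_i=0$ above $1$. By Bayes' rule, $d_i(p_i)$ is seller $i$'s probability of a sale given the past and its own cost. So (2) holds for seller $i$, and measurability follows as in Lemma 3.

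*Step 2: covering.* We show that for every $v$ and every $s\in[0,\min_iv_i]$,

$$\sum_id_i(v_i-s\mid v)\ge\rho. \tag{12}$$

This is clear if some $v_i-s$ is outside the range of $\varphi_i$. Otherwise define $\theta_i$ by $\varphi_i(G(\theta_i))=v_i-s$. Prices are never below cost, so $G(\theta_i)\le1$.

For each $\eta$, let $z^*=\max_i(\theta_i-\eta_i)$, and let $A(\eta)$ be the set of maximizers. At $(z^*,\eta)$, the sellers in $A(\eta)$ offer surplus exactly $s\ge0$, and all others offer strictly less. Thus $\sum_{i\in A(\eta)}\sigma_i(v;z^*,\eta)=1$.

Every $A(\eta)$ is contained in $J=\{i:\theta_i\ge\max_l\theta_l-2\varepsilon\}$. Choose $j\in J$ to maximize $\tilde f(\theta_j)$. This choice does not depend on $\eta$. Keeping only the event $\{i\in A(\eta)\}$ in the expectation that defines $d_i$, we obtain

$$\sum_id_i(v_i-s\mid v)\ge\frac{\mathbb E_\eta f(z^*)}{\tilde f(\theta_j)}.$$

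Now $\theta_j-\eta_j\le z^*\le\theta_j-\eta_j+4\varepsilon$, and $G(z^*-\varepsilon)\le G(\max_l\theta_l)\le1$. Assumption 3 gives $f(z^*)\ge\rho f(\theta_j-\eta_j)$. Taking expectations proves (12).

*Step 3: averaging over a band.* Put $h=1/K$, $\bar v=\max_iv_i$ and $\underline v=\min_iv_i$. Suppose that $\bar v\ge a_k+h$. Every $s\in(\bar v-a_k-h,\ \underline v-a_k]$ lies in $[0,\underline v]$ and places all the prices $v_i-s$ in band $k$. Integrating (12) over these $s$ gives

$$\sum_i\frac1h\int_{a_k}^{a_k+h}d_i(p\mid v)\,dp\ge\rho\,\big(1-K(\bar v-\underline v)\big).$$

If there are no such $s$, the right side is nonpositive and the inequality still holds. Averaging over $v$, the sellers' band averages add up to at least $\rho\,(Q(a_k+h)-K\delta)$.

*Step 4: adding the regrets.* Apply (3) to each seller with the rule from (11). Every seller's cost has law $F$ and is independent of the past. In each period, the rule's conditional expected profits under $d_1,\dots,d_n$ therefore add up to at least

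$$\rho\Big(\int m(c)\,dF(c)-K\delta\Big)\ge\rho\,\big(\Pi-2/K-K\delta\big).$$

This proves the finite-horizon bound. If $\delta>0$, take a power of two $K\in[\delta^{-1/2},2\delta^{-1/2})$, for which $2/K+K\delta\le3\sqrt\delta$. If $\delta=0$, let $K\to\infty$ after $T\to\infty$. ∎

**Proof of Proposition 1.** Put $h=1/K$. The zero demand process shows that each $\mathbf R^i_K(T)$ is nonnegative. If $\underline c+4h\ge1$, every sale has margin at most $4h$, and we are done. Otherwise choose a grid price $a\in[\underline c+2h,\underline c+3h)$, and set

$$N=Q(a+h)\sum_{t=1}^T\mathbb P(P_t\ge a+h).$$

A sale below $a+h$ has margin at most $4h$, and any other sale has margin at most one. Hence $Z(T)\le4hT+N$.

Given the past, rivals' prices are independent of $c_{i,t}$. Seller $i$ therefore faces the demand process

$$d_{i,t}(p)=Q(p)\,\mathbb E[s_i(p,p_{-i,t})\mid\mathscr F_{t-1}].$$

On $[a,a+h)$ this is at least $Q(a+h)\,\mathbb P(P_t\ge a+h\mid\mathscr F_{t-1})$. Consider the rule that uses this band when $c\le\underline c+h$ and abstains otherwise. Its expected total profit is at least $hF(\underline c+h)N$. Applying (3) to each seller and adding gives

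$$Z(T)\ge nhF(\underline c+h)N-\sum_i\mathbf R^i_K(T)\ge2N-\sum_i\mathbf R^i_K(T).$$

Eliminating $N$ between the two bounds yields $Z(T)\le8hT+\sum_i\mathbf R^i_K(T)$. ∎
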